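# Distributed Graph Neural Network Training with Stale Representations Has No Regular Resting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

DIGEST trains a graph neural network on a partitioned graph by periodically exchanging stale node representations. It sends no gradients back across the partition, so one expects it to converge to a slightly biased model. This paper asks where it actually comes to rest. For ReLU, leaky ReLU and linear graph convolutional networks of any depth, and for almost every label matrix, we prove that DIGEST has no regular equilibrium, biased or not. Regularity is a rank condition, which we verify for explicit families of graphs and networks. The failure is not a harmless drift between equivalent weights. Every regular network has a neighborhood, taken modulo neuron rescaling and independent of the learning rate and synchronization interval, in which a run can remain only if its weights grow like $\sqrt t$ and its curvature diverges. Under arbitrarily small summable noise, such runs have probability zero. Finally, when the cut edges are weak, renormalizing each neuron after every step restores local convergence for every synchronization interval, with no additional communication.

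## 1 Introduction

Distributed training of graph neural networks (GNNs) splits a graph among workers, and each worker needs representations of nodes held by the others. Reusing stale values reduces this traffic. Methods that do so fall into two categories.

"*Two-way*" methods also carry backward messages across the cut. PipeGCN [3] and LMC [4] belong here, and both have stationarity guarantees under smoothness and boundedness assumptions. "*Forward-only*" methods treat remote representations as constants. They include GNNAutoScale [2], DIGEST [1] and SAT [5]. The recent CE-FedGNN [6] shares moving averages of representations, and its analysis assumes bounded weights.

The long-run behavior of DIGEST has remained open. Chai et al. [1] state a convergence rate, but their proof uses a backward recursion containing a stale cross-partition gradient, whereas their algorithm pushes and pulls only representations. Shi et al. [4] observe that discarding backward messages biases the gradient. Bias alone, however, would be compatible with convergence to a nearby point. We ask whether that point exists.

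A small example suggests the answer. Take two linear layers with scalar weights $w_1,w_2$, a feature vector $x$, labels $y$ and squared loss. Let $P$ be the propagation matrix and $P_{in}$ its within-subgraph part. Put $\theta=w_1w_2$, $z=P^2x$ and $\tilde z=P_{in}Px$. Even with a perfectly fresh cache, the two gradients that DIGEST computes are
$$w_2\langle\tilde z,\theta z-y\rangle\qquad\text{and}\qquad w_1\langle z,\theta z-y\rangle .$$
A resting point with $\theta\ne0$ must solve two equations in the single unknown $\theta$. If $z$ and $\tilde z$ are independent, this is possible only for $y$ in a hyperplane.

Behind the example lies a broken conservation law. Gradient flow preserves the difference between the squared outgoing and incoming norms of a homogeneous neuron [7, 8], also in GNNs [9]. Minibatch noise is known to change this difference [10], and stop-gradient updates need not be gradients of any function [11]. The closest observation we know is due to McGinnis, Kline and Mori [12], who give a voltage divider in which a non-conserving learning rule has no interior fixed point. We know of no earlier generic nonexistence theorem for stale representation training, nor of an instability theorem covering all its learning rates.

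The contributions are as follows.

- **An exact balance law.** The imbalance of each neuron is driven by the marginal usefulness of its cached representations (Theorem 1).
- **Nonexistence of equilibria.** For almost all labels, no regular network is an equilibrium. This includes networks at which the loss is not differentiable (Theorem 2).
- **Instability at every learning rate.** Under arbitrarily small noise, the run cannot stay near a regular network, even up to rescaling (Theorem 3).
- **A repair without communication.** Fixing the scale of each neuron restores local convergence for weak cuts, with a learning rate that does not depend on the synchronization interval (Theorem 4).

## 2 Background and Problem Formulation

**Graph convolutional networks.** Fix a graph on $n$ nodes, a partition of its nodes into subgraphs, features $X\in\mathbb R^{n\times d_0}$, and a propagation matrix $P=P_{in}+P_{out}$. Here $P_{in}$ keeps the entries within subgraphs. The network has $L\ge2$ layers $W^\ell\in\mathbb R^{d_{\ell-1}\times d_\ell}$, with $p$ weights and $k$ hidden neurons in total. Its activation is $\sigma(z)=\max(z,\alpha z)$ with $\alpha\in[0,1]$.

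Given a cache $C=(C^1,\dots,C^{L-1})$, the forward pass of [1] is
$$Z^\ell=\big(P_{in}H^{\ell-1}+P_{out}C^{\ell-1}\big)W^\ell,\qquad H^\ell=\sigma(Z^\ell),\qquad H^0=C^0=X. \tag{1}$$
Write $H(W,C)=(H^1,\dots,H^{L-1})$, and let $F(W,C)\in\mathbb R^q$ collect the labeled rows of $Z^L$. The full-graph representations $H^*(W)$ form the unique cache with $H(W,C)=C$.

The loss is
$$\mathcal L(W,C)=\sum_{v\text{ labeled}}\omega_v\big(\psi(F_v)-\langle F_v,y_v\rangle\big),\qquad \omega_v>0. \tag{2}$$
We take $\psi(z)=\|z\|^2/2$ for squared loss, or $\psi(z)=\sum_i\log(1+\exp z_i)$ for logistic loss. Softmax cross-entropy with soft labels also has this form: after an orthogonal change of output basis, delete the output along the all-ones vector, which receives no gradient. In each case $\nabla^2\psi\succ0$. "Almost every $Y$" refers to Lebesgue measure on $Y=(y_v)\in\mathbb R^q$.

A *kink* is a zero entry of a hidden $Z^\ell$. For $\alpha=1$ we say there are none. A *pattern* $D$ assigns a slope in $\{\alpha,1\}$ to each hidden entry. It is *compatible* with $(W,C)$ if it assigns $1$ to positive entries and $\alpha$ to negative ones. Replacing $\sigma$ by these slopes gives smooth maps $F_D$ and $\mathcal L_D$. Define
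$$J_D=\partial_WF_D,\qquad G_D=\nabla_W\mathcal L_D,\qquad B_D=\nabla^2_W\mathcal L_D .$$
When the argument $C$ is omitted, it is set to $H^*(W)$ *after* differentiating.

**Periodic synchronization.** Averaging the workers' local steps gives
$$W_{t+1}=W_t-\eta\,G_{D_t}(W_t,C_t)+\zeta_t,\qquad
C_{t+1}=\begin{cases}H(W_{t-\delta},C_{t-\delta})&\text{if }N\mid t+1,\\ C_t&\text{otherwise.}\end{cases} \tag{3}$$
Here $\eta>0$ is the learning rate, $N\ge1$ is the synchronization interval, and $\delta\in\{0,\dots,N-1\}$ accounts for the lag between push and pull. The compatible pattern $D_t$ is chosen by a fixed convention. The initial state is arbitrary.

DIGEST itself has $\zeta_t=0$. We allow any perturbations with $\sum_t\|\zeta_t\|<\infty$. We call them *tie-breaking* if they are independent and infinitely many of them have densities. Tie-breaking perturbations may be arbitrarily small and may decay arbitrarily fast.

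**Challenges.** ReLU training can stop at a kink, where several gradients average to zero. We therefore call $W$ an *equilibrium* if
$$0\in\mathcal K(W):=\operatorname{conv}\{G_D(W):D\text{ compatible}\}.$$
Excluding equilibria is still not enough, because the weights might diverge while the function they represent converges. The next section sets up the notions needed to exclude this too.

## 3 Proposed Approach

### 3.1 Convergence modulo rescaling

For $a\in\mathbb R^k$, put $a_i=0$ on input and output neurons. For the weight $e$ from neuron $i$ to neuron $j$, put $(\partial a)_e=a_j-a_i$. The rescaling $a\cdot(W,C)$ multiplies $W_e$ by $\exp((\partial a)_e)$ and multiplies column $j$ of the cache by $\exp(a_j)$. It leaves $F$ unchanged. Define
$$\operatorname{dist}_t(\hat W)=\inf_a\big\|a\cdot(W_t,C_t)-(\hat W,H^*(\hat W))\big\| .$$
A run *settles* at $\hat W$ if $\operatorname{dist}_t(\hat W)\to0$. That is, in suitable units the weights converge and the staleness vanishes.

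### 3.2 Regular networks

Some equilibria are unavoidable. The zero network is one, and so is any network that fits all labels exactly. We thus need a nondegeneracy condition.

Let $T(W)$ be the space of directions $\xi\in\mathbb R^p$ that keep every zero weight and every kink at zero to first order in the full-graph network. Let $\tilde T(W)$ be the same space with the cache frozen at $H^*(W)$. Neither space depends on the compatible pattern used to differentiate (Appendix A.1).

**Definition.** A network $W$ is *regular* if

- **(R1)** $J_D(W)$ is injective for every compatible $D$, and
- **(R2)** $\dim T(W)\le\dim\tilde T(W)$.

Regularity does not involve the labels. Condition (R1) says that every weight direction is visible in the outputs when the cache is frozen. It requires $q\ge p$, and it requires the network to use the cut, since otherwise rescalings are invisible.

Condition (R2) is automatic if $L=2$ or if there is no kink, because then $T=\tilde T$. It also holds whenever the constraints defining $T$ are linearly independent, as in the kink qualification of Griewank and Walther [13]. Section 5 gives families of regular networks.

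### 3.3 Pinned DIGEST and its cost

Let $\mathcal S$ be the set of networks in which every hidden neuron has incoming weights of unit norm. Let $\Pi(W)$ be the unique rescaling of $W$ in $\mathcal S$, computed layer by layer. It is defined and smooth wherever no incoming vector vanishes. *Pinned DIGEST* keeps the cache rule in (3) and uses
$$W_{t+1}=\Pi\big(W_t-\eta G_{D_t}(W_t,C_t)+\zeta_t\big).$$
This costs the server $O(p)$ operations per step and adds no messages. Rescaling during training is a known device [14, 15]. Its role here is to create a limit point.

## 4 Theoretical Analyses

All proofs are in the appendix.

### 4.1 The balance law

For a hidden neuron $j$, let $W_{in,j}$ and $W_{out,j}$ be its incoming and outgoing weights, and let $C_j$ be its cached column. Put
$$b_j=\|W_{out,j}\|^2-\|W_{in,j}\|^2,\qquad \mu_j=-\langle C_j,\nabla_{C_j}\mathcal L_D\rangle .$$
Thus $\mu_j$ is the rate at which the loss falls when the remote copies of neuron $j$ are amplified.

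**Theorem 1.** *An unperturbed step of (3), with gradient $G$, changes $b_j$ by exactly*
$$2\eta\mu_j+\eta^2\big(\|G_{out,j}\|^2-\|G_{in,j}\|^2\big).$$

For the exact gradient, the first-order term is absent. For DIGEST, the update can vanish only where every cached column is marginally useless. These are $k$ extra equations, and rescaling cannot help to solve them, since it does not change $\mu_j$.

### 4.2 Nonexistence of equilibria

**Theorem 2.** *Fix the graph, partition, features and architecture. For almost every $Y$, no regular network is an equilibrium. Consequently, the weights in (3) never converge to a regular network. This remains true with any positive learning rates $\eta_t$ satisfying $\sum_t\eta_t=\infty$.*

### 4.3 Instability at every learning rate

**Theorem 3.** *For almost every $Y$ and every regular $\hat W$, there is $\rho>0$ such that the following holds for every $\eta$, $N$, $\delta$ and initial state. Call a run **trapped** if $\limsup_t\operatorname{dist}_t(\hat W)<\rho$.*

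*(a) On every trapped run, perturbed or not, the weights with $\hat W_e\ne0$ obey power laws*
$$|W_{t,e}|=\Theta\big(t^{\nu_e/2}\big),\qquad \nu_e\in\mathbb Z,\quad \max_e\nu_e=1,\quad \min_e\nu_e\le-1 .$$
*Moreover, $\|B_{D_t}(W_t,C_t)\|=\Omega(t)$.*

*(b) Under any tie-breaking perturbations, the run is trapped with probability zero. Almost surely, it settles at no regular network.*

Part (a) shows that a run cannot both stay near a regular network and have bounded weights, as convergence analyses commonly assume. As some weights grow, others shrink, and the curvature along the shrinking ones eventually exceeds what any fixed learning rate can tolerate. Since $\rho$ does not depend on $\eta$ or $N$, neither smaller steps nor more frequent synchronization removes the excursions in part (b).

Avoidance of unstable fixed points is classical [16, 17]. Here there is no fixed point and the update may be discontinuous, so the proof instead counts itineraries along a diverging trajectory.

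### 4.4 Convergence of pinned DIGEST

To model a weak cut, replace $P_{out}$ by $\gamma P_{out}$. Let $\mathcal L^*_\gamma(W)$ be the resulting full-graph loss.

**Theorem 4.** *Suppose that, at $\gamma=0$, the network $W^\circ\in\mathcal S$ has no kink and is a critical point of $\mathcal L^*_0|_{\mathcal S}$ with positive definite Hessian. Then there are $\gamma_0,\eta_0>0$ and a neighborhood $U$ of $(W^\circ,H^*(W^\circ))$ such that the following holds for $0\le\gamma\le\gamma_0$, $0<\eta\le\eta_0$ and all $N,\delta$.*

*Unperturbed pinned DIGEST, started in $U$ with $W_0\in\mathcal S$, converges linearly to a network $W^\dagger$ that does not depend on $N$ or $\delta$. The value $\mathcal L^*_\gamma(W^\dagger)$ is within $O(\gamma^2)$ of the local minimum of $\mathcal L^*_\gamma$ near $W^\circ$. Convergence persists under perturbations of sufficiently small total size.*

The last sentence shows that the noise in Theorem 3 does not by itself prevent convergence.

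## 5 Examples

We report no experiments. Instead we verify regularity on explicit families.

The *receptive field* of a node $v$ is the set of nodes with a walk of length $L$ to $v$ in the support of $P$. Call a labeled node $v$ an *$\ell$-probe* if some node $u_0$ has exactly one such walk $u_0,\dots,u_L=v$, the nodes $u_\ell,\dots,u_L$ lie in one subgraph, and, when $\ell\ge2$, the node $u_{\ell-1}$ lies in another.

Call the partition *rich* if there are $2p$ probes for each $\ell=1,\dots,L$, all with disjoint receptive fields. A fully labeled cycle with self-loops, cut into sufficiently many long arcs, is an example.

**Proposition 1.** *Suppose the partition is rich.*

*(a) Let $\alpha>0$, and let all hidden widths equal $h\le\min(d_0,d_L)$. For almost every $X$, every network whose layers all have rank $h$ satisfies (R1).*

*(b) Let $L=2$ and $\alpha<1$, with any width, and let $P$ be nonnegative with no zero row. Suppose $W^1$ has nonzero, pairwise nonparallel columns and $W^2$ has nonzero rows. Then $W$ is regular for all $X$ in a nonempty open set that constrains only the receptive fields of at most $p$ probes.*

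Combining part (a) with Theorem 3 gives a statement with no regularity hypothesis.

**Corollary 1.** *In the setting of Proposition 1(a), let $L=2$ or $\alpha=1$. For almost every $X$, almost every $Y$, and every $\eta$, $N$, $\delta$ and initial state, DIGEST with tie-breaking perturbations almost surely settles at no network whose layers all have rank $h$. For $h=1$, it can settle only at the zero predictor.*

## 6 Conclusion

Forward-only synchronization keeps the rescaling symmetry of the network but breaks the associated conservation law. As a result, DIGEST generically has no regular equilibrium, and its drift along rescalings destabilizes every constant learning rate. Pinning the scales removes the obstruction, at least locally and for weak cuts.

The results have limits. They are asymptotic and give no escape time, so they are compatible with good performance over a finite run. They say nothing about irregular networks, including overparameterized ones. Exact one-hot labels form a null set and are covered only after an arbitrarily small random smoothing. We do not know whether random initialization alone can replace tie-breaking in Theorem 3(b). Finally, like the analysis in [1], we treat plain gradient steps on the layers (1), without the Adam optimizer or the representation normalization that also appear there.

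## References

1. Z. Chai, G. Bai, L. Zhao, Y. Cheng. Distributed graph neural network training with periodic stale representation synchronization. arXiv:2206.00057, 2022.
2. M. Fey, J. E. Lenssen, F. Weichert, J. Leskovec. GNNAutoScale: Scalable and expressive graph neural networks via historical embeddings. ICML, 2021.
3. C. Wan et al. PipeGCN: Efficient full-graph training of graph convolutional networks with pipelined feature communication. ICLR, 2022.
4. Z. Shi, X. Liang, J. Wang. LMC: Fast training of GNNs via subgraph-wise sampling with provable convergence. ICLR, 2023.
5. G. Bai, Z. Yu, Z. Chai, Y. Cheng, L. Zhao. Staleness-alleviated distributed GNN training via online dynamic-embedding prediction. arXiv:2308.13466, 2023.
6. Z. Guo et al. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243, 2026.
7. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
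8. D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
9. N. Mustafa, A. Bojchevski, R. Burkholz. Are GATs out of balance? NeurIPS, 2023.
10. L. Ziyin, H. Li, M. Ueda. Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671, 2023.
11. M. W. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222, 2026.
12. J. A. McGinnis, A. G. Kline, Y. Mori. A conservation law for equilibrium propagation and coupled learning. arXiv:2606.15444, 2026.
13. A. Griewank, A. Walther. First- and second-order optimality conditions for piecewise smooth objective functions. Optimization Methods and Software, 2016.
14. P. Stock, B. Graham, R. Gribonval, H. Jégou. Equi-normalization of neural networks. ICLR, 2019.
15. N. Mustafa, R. Burkholz. Dynamic rescaling for training GNNs. NeurIPS, 2024.
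16. R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability, 1990.
17. K. Ahn, J. Zhang, S. Sra. Understanding the unstable convergence of gradient descent. ICML, 2022.
18. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. Journal of the AMS, 1996.
19. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

## A Appendix

### A.1 Preliminaries

**Equivariance.** Rescaling preserves compatible patterns, $F_D$ and $\mathcal L_D$, and it commutes with $H$ and $H^*$. Differentiating gives
$$G_{D,e}\big(a\cdot(W,C)\big)=\exp(-(\partial a)_e)\,G_{D,e}(W,C). \tag{4}$$
Likewise, $J_D(a\cdot W)(a\cdot\xi)=J_D(W)\xi$, and $B_D$ changes by a positive diagonal congruence. The spaces $T$ and $\tilde T$ are carried along by $\xi\mapsto a\cdot\xi$. Hence regularity is invariant under rescaling.

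**Independence of the pattern.** Two compatible patterns differ only at kinks. If the derivative of $Z^\ell$ along $\xi$ is the same for both and vanishes at the kinks, then the derivatives of $H^\ell$ and $Z^{\ell+1}$ are also the same for both. By induction on $\ell$, the spaces $T$ and $\tilde T$ do not depend on the pattern. Neither does $J_D(W)\xi$ for $\xi\in\tilde T(W)$, and we write it as $J(W)\xi$. With $R_v=\omega_v(\nabla\psi(F_v)-y_v)$, it follows that
$$\langle g,\xi\rangle=\langle R,J(W)\xi\rangle\qquad\text{for }g\in\mathcal K(W),\ \xi\in\tilde T(W). \tag{5}$$

**Consequences of (R1).** Every hidden neuron has a nonzero column in $H^*(W)$, since otherwise the Jacobian columns of its outgoing weights vanish. In particular it has a nonzero incoming weight. It also has a nonzero outgoing weight, since otherwise the Jacobian columns of its incoming weights vanish. Therefore every nonzero weight lies on an input–output path of nonzero weights. By induction from the inputs, $a\cdot W=W$ forces $a=0$.

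**Dimension.** All sets whose dimension we take are definable in the real exponential field, which is o-minimal [18]. We use three standard facts [19].

- A definable set is a finite union of $C^1$ manifolds.
- A definable subset of $\mathbb R^q$ of dimension less than $q$ is null.
- Let $f$ be a definable map on $A$. If all its nonempty fibers have dimension at least $d$, then $\dim A\ge\dim f(A)+d$. If all have dimension at most $d$, then $\dim A\le\dim f(A)+d$.

### A.2 Proof of Theorem 1

Differentiate $\mathcal L_D(a\cdot(W,C))=\mathcal L_D(W,C)$ in $a_j$ at $a=0$. This gives
$$\langle W_{in,j},G_{in,j}\rangle-\langle W_{out,j},G_{out,j}\rangle=\mu_j .$$
Now expand $\|W_{out,j}-\eta G_{out,j}\|^2-\|W_{in,j}-\eta G_{in,j}\|^2$. ∎

### A.3 Proof of Theorem 2

We prove a more general lemma, which also describes limits along diverging rescalings. Call a set $E$ of weights *admissible* if $\partial a=1$ on $E$ for some $a$. Call it *spanning* if every hidden neuron is joined to an input or output neuron by an undirected path in $E$. Equivalently, $E$ is spanning if $\partial a=0$ on $E$ forces $a=0$.

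**Lemma 1.** *For almost every $Y$ the following holds. Suppose $W$ is regular, $E$ is admissible, $\lambda>0$, and*
$$\langle R,J(W)\xi\rangle=-\lambda\sum_{e\in E}W_e\xi_e\qquad\text{for all }\xi\in\tilde T(W). \tag{6}$$
*Then $E$ is spanning, and every principal minor of $B_D(W)$ is nonzero for every compatible $D$.*

*Proof.* Let $S_r$ be the set of regular networks with $\dim\tilde T=r$. Split it according to the signs of all weights and hidden preactivations, and then into manifolds. On each manifold the zero weights and kinks vanish identically, so its tangent space at $W$ lies in $T(W)$. By (R2), $\dim S_r\le r$.

Fix $r$ and an admissible $E$, and treat $R\in\mathbb R^q$ as a free variable. Let $\Sigma$ be the set of triples $(W,\lambda,R)$ with $W\in S_r$ and $\lambda>0$ that satisfy (6). By (R1), equation (6) imposes $r$ independent affine conditions on $R$. Hence
$$\dim\Sigma\le q+1,\qquad \dim(\Sigma\cap\{\lambda=1\})\le q .$$
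A triple determines its labels through the map $\mathcal Y$ given by $y_v=\nabla\psi(F_v(W))-R_v/\omega_v$.

The vector space $\Gamma=\{(a,b)\in\mathbb R^k\times\mathbb R:\partial a=b\text{ on }E\}$ acts by
$$(W,\lambda,R)\mapsto(a\cdot W,\ \exp(-2b)\lambda,\ R).$$
By Appendix A.1, this action is free and preserves both $\Sigma$ and $\mathcal Y$. Admissibility gives $\dim\Gamma\ge1$, and $\dim\Gamma\ge2$ if $E$ is not spanning. In the latter case every nonempty fiber of $\mathcal Y$ has dimension at least two, so $\dim\mathcal Y(\Sigma)\le q-1$.

For the minors, write
$$B_D=J_D^\top\Omega J_D+\sum_{i=1}^qR_i\nabla_W^2F_{D,i},$$
where $\Omega\succ0$ has diagonal blocks $\omega_v\nabla^2\psi(F_v)$. Let $\Sigma'\subseteq\Sigma$ be the subset where some principal minor vanishes for some compatible $D$.

The set $\Sigma$ is a union of rays $\{(W,s,sR):s>0\}$. Along a ray, each principal minor is a polynomial in $s$ whose constant term is positive by (R1). Thus $\Sigma'$ meets every ray in a finite set, and $\dim\Sigma'\le q$. Since $\Sigma'$ is $\Gamma$-invariant, $\dim\mathcal Y(\Sigma')\le q-1$.

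Discarding these null sets for the finitely many pairs $(r,E)$ proves the lemma. ∎

By (5), a regular equilibrium satisfies (6) with $E=\emptyset$. The empty set is admissible and not spanning, so Lemma 1 excludes this.

Now suppose $W_t\to W$ with $W$ regular. Since $H^\ell$ depends only on cache layers below $\ell$, induction gives $C_t\to H^*(W)$. So $D_t$ is eventually compatible with $W$, and $G_{D_t}(W_t,C_t)$ approaches the compact convex set $\mathcal K(W)$, which omits $0$. Hence some vector $u$ satisfies $\langle u,G_{D_t}(W_t,C_t)\rangle\ge1$ for all large $t$. Then $\langle u,W_t\rangle\to-\infty$, a contradiction. ∎

### A.4 Proof of Theorem 3

Fix $Y$ as in Lemma 1 and a regular $\hat W$. Put $\hat z=(\hat W,H^*(\hat W))$.

**Lemma 2.** *There is $\epsilon>0$ with the following property. Suppose $\|x-\hat W\|\le\epsilon$, $a\in\mathbb R^k$, $\tau\ge1/\epsilon$, $g\in\mathcal K(\hat W)$, and*
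$$\big|(a\cdot x)_e^2/\tau+\hat W_eg_e\big|\le\epsilon\qquad\text{for all }e .$$
*Then $\{e:\hat W_e\ne0,\ (a\cdot x)_e^2\ge\epsilon\tau\}$ is spanning, and every principal minor of $B_D(\hat W)$ is nonzero for every compatible $D$.*

*Proof.* Otherwise, take counterexamples $(x_i,a_i,\tau_i,g_i)$ with $\epsilon_i\to0$. By compactness we may assume $g_i\to g\in\mathcal K(\hat W)$. Then
$$(a_i\cdot x_i)_e^2/\tau_i\to m_e:=-\hat W_eg_e\ge0 .$$
Let $E=\{e:m_e>0\}$. For $e\in E$ we have $\hat W_e\ne0$ and
$$2(\partial a_i)_e-\log\tau_i\to\log(m_e/\hat W_e^2). \tag{7}$$

The subspace $V=\{(\partial a)|_E:a\in\mathbb R^k\}$ is closed. Dividing (7) by $\log\tau_i$ shows that $V$ contains the all-ones vector, so $E$ is admissible. The left side of (7) therefore lies in $V$, and so does its limit. Hence some rescaling $W$ of $\hat W$ has $W_e^2=m_e$ on $E$.

By (4), there is $g'\in\mathcal K(W)$ with $W_eg'_e=-m_e$ for all $e$. Thus $g'_e=-W_e$ on $E$, and $g'_e=0$ on the other nonzero weights. Directions in $\tilde T(W)$ vanish on the zero weights, so (5) gives (6) with $\lambda=1$.

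By Lemma 1, $E$ is spanning and the minors are nonzero at $W$, hence at $\hat W$. For large $i$, the set in the statement contains $E$ and so is spanning. This is a contradiction. ∎

**Choice of $\rho$.** Take $\rho\le\epsilon$ so small that, on the closed $\rho$-ball around $\hat z$:

- every compatible pattern is also compatible with $\hat z$;
- the nonzero weights of $\hat W$, and all columns of the cache and of $H$, stay away from zero;
- every principal minor of a $B_D$ that is nonzero at $\hat z$ stays nonzero.

Step 2 shrinks $\rho$ once more. All constants in $O(\rho)$ depend only on $\hat W$ and the data. On a trapped run, for large $t$ we can write
$$(W_t,C_t)=a_t\cdot(x_t,c_t),\qquad\|(x_t,c_t)-\hat z\|\le\rho .$$

**Step 1: the cache ties consecutive scales together.** Let $h_j>0$ be the norm of column $j$ of $H^*(\hat W)$. In both $C_t$ and $H(W_t,C_t)$, column $j$ has log-norm $a_{t,j}+\log h_j+O(\rho)$. By (3), either $C_{t+1}=C_t$, or $C_{t+1}=H(W_{t-\delta},C_{t-\delta})$ with $C_{t-\delta}=C_t$. In both cases,
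$$a_{t+1}-a_t=O(\rho). \tag{8}$$

**Step 2: squared weights drift linearly.** By (8), $W_{t+1}=a_t\cdot(\hat W+O(\rho))$. The scale factors in the following product cancel by (4):
$$(W_{t+1,e}+W_{t,e})\,G_{D_t,e}(W_t,C_t)=2\hat W_eG_{D_t,e}(\hat W)+O(\rho).$$
Therefore
$$W_{t+1,e}^2-W_{t,e}^2=-2\eta\big(\hat W_eG_{D_t,e}(\hat W)+O(\rho)\big)+(W_{t+1,e}+W_{t,e})\zeta_{t,e}.$$
Put $M_t=\max_{i\le t}\|W_i\|$. Summing and using $\sum_t\|\zeta_t\|<\infty$ gives $M_t^2\le O(t)+O(M_t)$, so $M_t=O(\sqrt t)$. The perturbations thus contribute $O(\sqrt t)$ to the sum. By convexity there are $\bar g_t\in\mathcal K(\hat W)$ with
$$\frac{W_{t,e}^2}{2\eta t}=-\hat W_e\bar g_{t,e}+O(\rho)+o(1).$$

Shrink $\rho$ so that this $O(\rho)$ term is at most $\epsilon/2$. Then Lemma 2 applies for large $t$ with $\tau=2\eta t$. It yields spanning sets $E_t$. It also shows that all principal minors are nonzero on the $\rho$-ball, for the patterns compatible with $\hat z$. The radius $\rho$ is now fixed, and later constants may depend on $\eta$ and $N$.

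**Step 3: integer exponents.** For $e\in E_t$ we have $W_{t,e}^2=\Theta(t)$, so $(\partial a_t)_e=\frac12\log t+O(1)$. Following a path in $E_t$ from an input or output neuron to each hidden neuron gives
$$a_t=\tfrac12\pi_t\log t+O(1),\qquad\pi_t\in\{-k,\dots,k\}^k .$$
A change in $\pi_t$ would move $a_t$ by at least $\frac12\log t-O(1)$. By (8), $\pi_t$ is therefore eventually a constant $\pi$.

Put $\nu_e=(\partial\pi)_e$ for every weight. Then $|W_{t,e}|=\Theta(t^{\nu_e/2})$ whenever $\hat W_e\ne0$. Among these weights the largest exponent is $1$, because $E_t$ is nonempty and $M_t=O(\sqrt t)$. A weight with exponent $1$ lies on an input–output path of nonzero weights, and the exponents along that path sum to zero. So some nonzero weight has $\nu_e\le-1$. Its diagonal entry in $B_{D_t}(W_t,C_t)$ has size $\Theta(t^{-\nu_e})$. This proves (a).

**Step 4: normalized coordinates.** Define
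$$\bar z_t=(\bar x_t,\bar c_t)=\big(-\tfrac12\pi\log t\big)\cdot(W_t,C_t).$$
On a trapped run, $\bar z_t$ eventually stays in the compact set
$$\mathcal X=\{a\cdot z:\ \|a\|\le A,\ \|z-\hat z\|\le\rho\}$$
for some integer $A$. Fix $A$ and an exponent vector $\pi$ arising in Step 3. By countable additivity, it suffices to show that
$$\Pr[\bar z_t\in\mathcal X\text{ for all }t\ge s]=0 \tag{9}$$
for all sufficiently large $s$ such that $\zeta_{s-1}$ has a density.

Let $\nu=-\min_e\nu_e\ge1$, with the minimum now taken over all weights, and let $I=\{e:\nu_e=-\nu\}$. By (4), the weight update becomes
$$(1+1/t)^{\nu_e/2}\,\bar x_{t+1,e}=\bar x_{t,e}-\eta t^{-\nu_e}G_{D_t,e}(\bar z_t)+t^{-\nu_e/2}\zeta_{t,e}. \tag{10}$$

For each $D$ compatible with $\hat z$, the $I\times I$ block of $B_D$ is invertible throughout $\mathcal X$. By compactness and Taylor's theorem, there are $\kappa>0$, $\chi\in(0,1]$ and a finite partition of $\mathcal X$ into small cells with the following property. If $z,z'$ lie in one cell and $\Delta=z-z'$ satisfies $\|\Delta_{I^c}\|\le\chi\|\Delta_I\|$, then
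$$\big\|(G_D(z)-G_D(z'))_I\big\|\ge\kappa\|\Delta_I\|. \tag{11}$$
Here $I^c$ comprises all other weights and the cache. The *symbol* of a run at time $t$ is the pair formed by $D_t$ and the cell of $\bar z_t$. Let $Q$ be the number of possible symbols.

**Step 5: expansion outruns the number of itineraries.** Fix all perturbations except one coordinate of $\zeta_{s-1}$ that belongs to $I$. Take two values of this coordinate, at distance $d>0$. Suppose both runs satisfy the event in (9) and have the same symbols at times $s,\dots,s'-1$.

Let $f_t$ and $r_t$ be the norms of the $I$ and $I^c$ parts of the difference between their normalized states. The runs coincide before time $s$, and $C_s$ does not depend on $W_s$. Hence $r_s=0$ and $f_s\ge d$.

Suppose inductively that $r_i\le\chi f_i$ and that $f_i$ is nondecreasing for $s\le i\le t$, where $t<s'$. Subtracting the two copies of (10) and using (11) gives
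$$f_{t+1}\ge(\eta\kappa t^\nu-1)f_t .$$

Every weight outside $I$ has $-\nu_e\le\nu-1$, so its difference at time $t+1$ is $O(t^{\nu-1}f_t)$. For $t\ge2N$, the cache $\bar c_{t+1}$ is a bounded rescaling of $\bar c_t$ or of $H(\bar z_{t-\delta})$, with the same factors in both runs. The map $H$ is Lipschitz on $\mathcal X$, and the runs agree before time $s$, so the cache difference is $O(f_t)$. Thus
$$r_{t+1}\le Kt^{\nu-1}f_t$$
with $K$ independent of $s$ and $t$.

For large $s$, these bounds give $r_{t+1}\le\chi f_{t+1}$ and $f_{t+1}\ge(\eta\kappa t/2)f_t\ge f_t$, which closes the induction. Since $f_{s'}\le\operatorname{diam}\mathcal X$,
$$d\le\operatorname{diam}\mathcal X\prod_{t=s}^{s'-1}\frac{2}{\eta\kappa t}.$$

There are at most $Q^{s'-s}$ symbol sequences. The values of the free coordinate that satisfy the event in (9) therefore have Lebesgue measure at most
$$\operatorname{diam}\mathcal X\prod_{t=s}^{s'-1}\frac{2Q}{\eta\kappa t},$$
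which tends to $0$ as $s'\to\infty$. Fubini's theorem, independence and the density of $\zeta_{s-1}$ give (9).

**Step 6: all regular networks at once.** The open balls of radius $\rho(\hat W)/2$ around the states $(\hat W,H^*(\hat W))$ cover all such states with $\hat W$ regular. Choose a countable subcover. A run that settles at a regular network is trapped for one of its centers. This has probability zero, which completes (b). ∎

### A.5 Proof of Theorem 4

Choose a chart $\theta$ on $\mathcal S$ centered at $W^\circ$, and put $\varphi=\theta\circ\Pi$. Let $C^\circ$ be $H^*(W^\circ)$ at $\gamma=0$. There is no kink nearby, so the unperturbed weight update is $\theta\mapsto\theta-\eta V$ with the smooth map
$$V(\theta,C,\gamma,\eta)=\int_0^1\varphi'(W-s\eta G)\,G\,ds .$$

At $\gamma=0$, neither $G$ nor $H$ depends on $C$. Rescaling invariance then gives $G=\varphi'^{\top}\nabla_\theta\mathcal L_0^*$, which vanishes at $\theta=0$. Hence $V(0,C,0,\eta)=0$ and $\partial_\theta V(0,C,0,\eta)=MB$, where
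$$M=\varphi'(W^\circ)\varphi'(W^\circ)^\top\succ0,\qquad B=\nabla_\theta^2\mathcal L_0^*(0)\succ0 .$$

Measure $\theta$ in the norm defined by $M^{-1}$. In that inner product $MB$ is self-adjoint and positive definite. Let $2\beta$ be its least eigenvalue. There is a constant $K$ such that, on a small fixed ball around $(0,C^\circ)$ and for small $\gamma$ and $\eta\le1/\beta$,
$$\|\mathrm{Id}-\eta\partial_\theta V\|\le1-\beta\eta,\qquad\|\partial_\theta H\|\le K,\qquad\|\partial_CV\|,\ \|\partial_CH\|\le K\gamma .$$

Give states the norm $\max(\|\theta\|,\|C\|/(4K))$. For small $\gamma$, the two components of $\Phi=(\theta-\eta V,\,H)$ have Lipschitz constants at most
$$1-\beta\eta+4K^2\gamma\eta\le1-\beta\eta/2\qquad\text{and}\qquad\tfrac14+K\gamma\le\tfrac12 .$$
At the center they move by $O(\eta\gamma)$ and $O(\gamma)$, respectively. So $\Phi$ maps a closed ball of radius $O(\gamma)$ into itself, uniformly in $\eta$, and has a fixed point $(\theta^\dagger,C^\dagger)$ there. The map $\Phi$ does not involve $N$ or $\delta$.

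Take $U$ and $\gamma_0$ small compared with the fixed ball. Let $r_i$ be the distance to the fixed point at time $iN$. Without perturbations, the distance stays at most $r_i$ throughout the next period. At its end, the weight error is at most $(1-\beta\eta/2)r_i$ and the refreshed cache has error at most $r_i/2$. Each perturbation adds $O(\|\zeta_t\|)$, so
$$r_{i+1}\le(1-\beta\eta/2)\,r_i+O\Big(\sum_{iN\le t<(i+1)N}\|\zeta_t\|\Big).$$
If the total perturbation is small, the run stays in the fixed ball and $r_i\to0$. Without perturbations the convergence is linear.

By the implicit function theorem, $\mathcal L_\gamma^*|_{\mathcal S}$ has a local minimizer $\theta_\gamma=O(\gamma)$. Since also $\theta^\dagger=O(\gamma)$, Taylor expansion at $\theta_\gamma$ bounds the loss gap by $O(\gamma^2)$. ∎

### A.6 Proof of Proposition 1

Let $D_u^\ell$ be the diagonal matrix of slopes at node $u$ in layer $\ell$, with $D^L_u=\mathrm{Id}$. For a compatible pattern, unrolling (1) gives
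$$(J_D\xi)_v=\sum_{u_0,\dots,u_L=v}\Big(\prod_{i=1}^LP_{u_iu_{i-1}}\Big)\,x_{u_0}\sum_{\ell}W^1D^1_{u_1}\cdots W^{\ell-1}D^{\ell-1}_{u_{\ell-1}}\,\xi^\ell D^\ell_{u_\ell}\cdots W^LD^L_{u_L}. \tag{12}$$
Here $x_u$ is row $u$ of $X$, and $\xi^\ell$ takes the place of $W^\ell$ in the product. The inner sum runs over those $\ell$ for which $u_\ell,\dots,u_L$ lie in one subgraph.

Let $\xi\ne0$, and let $\ell$ be the last layer with $\xi^\ell\ne0$. At an $\ell$-probe, consider the coefficient of $x_{u_0}$ for the distinguished walk. Terms from earlier layers are excluded by the cut, and terms from later layers vanish. The coefficient is thus a nonzero multiple of the single matrix product containing $\xi^\ell$.

**(a)** Any factor to the left of $\xi^\ell$ has full column rank, and any factor to its right has full row rank. So the product is nonzero for every pattern. For fixed $(D,W,\xi)$, the $2p$ disjoint $\ell$-probes then show that (12) vanishes only on a subspace of features of codimension at least $2p$.

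The pairs $(W,\xi)$ with $\|\xi\|=1$ form a set of dimension at most $2p-1$. Hence the features for which (12) vanishes for some such pair form a set of dimension at most $nd_0-1$. Take the union over the finitely many patterns.

**(b)** Give every node in the probe's receptive field the same feature $x$, with no entry of $xW^1$ equal to zero. All hidden entries used by the probe then follow the pattern $D(x)$ determined by the signs of $xW^1$. This persists for nearby features.

The product above is $\xi^1D(x)W^2$ if $\ell=1$, and $W^1D(x)\xi^2$ if $\ell=2$. Since the columns of $W^1$ are nonparallel, $x$ can cross the hyperplane of neuron $j$ alone. This changes the product by
$$\pm(1-\alpha)\,\xi^1_{:,j}W^2_{j,:}\qquad\text{or}\qquad\pm(1-\alpha)\,W^1_{:,j}\xi^2_{j,:},$$
which is nonzero for some $j$. So the product is nonzero for some $x$. Consequently, some features on the receptive field produce no kink in the probe's computation and give $(J_D\xi)_v\ne0$.

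Now choose features one probe at a time. Whenever the Jacobian rows fixed so far have a kernel vector $\xi\ne0$, use a new probe of the matching type to remove it. After at most $p$ probes these rows have trivial kernel. They meet no kink, so they are the same for all compatible patterns, and they keep full rank for nearby features. This proves (R1), and (R2) holds because $L=2$. ∎
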